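# Memory Lowers the Cost of Curvature in Generalized Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In generalized linear bandits with memory, the last $m$ actions transform the preference vector through the matrix $(I+\sum xx^\top)^\gamma$. The known regret bounds (Ann et al., 2026; Liu and Jia, 2026) contain a term $\kappa d^2$, where $\kappa$ is the largest inverse slope of the link. For logistic rewards, $\kappa$ is exponentially large. We reduce this term by using the memory to move features toward the steep part of the link.

For rotting memory ($\gamma<0$) and any self-concordant link, the slope matters only on an interval that is shorter by a factor $\lambda\le(m+1)^{-\min\{|\gamma|,1/2\}}$, at a price polynomial in $m$. For logistic rewards this replaces $\kappa$ by $\kappa^\lambda$. For rising memory with $\gamma\ge1$ and logistic rewards, we obtain regret $\widetilde O(d\sqrt T+\kappa^{\alpha_\gamma+o(1)}d^2)$ as $m\to\infty$, where $\alpha_\gamma=\max_a a^{2\gamma+1}\sqrt{1-a^2}$. For example, $\alpha_1=3\sqrt3/16$. Lower bounds show that these exponents are asymptotically exact for $-1/2\le\gamma<0$ and for $\gamma\ge1$.

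## 1 Introduction

A recommender changes the preferences it is trying to learn. Repeated exposure may tire a user or build a habit. Clerici et al. (2024) model both effects by a matrix formed from the last $m$ actions and raised to a power $\gamma$. Ann et al. (2026) extend the model to clicks and other generalized linear rewards. Assuming that their warm-up is short, they prove the regret bound
$$\widetilde O\big(\sqrt{mT}+d\sqrt T+\sqrt\kappa\,d^2m^{1/4}T^{1/4}+\kappa d^2\big).$$
Liu and Jia (2026) improve this to $\widetilde O(md+d\sqrt T+\kappa d^2)$. They show that the first two terms are necessary for general memory maps, and leave the third open.

The third term can dominate the others. For logistic rewards with $\|\theta^*\|\le C_\theta$, the constant $\kappa$ is about $\exp(C_\theta)$ under rotting and $\exp((m+1)^\gamma C_\theta)$ under rising. Both analyses treat memory as a cost. Yet memory also lets the learner choose the matrix through which an action is observed. This leads to our first question: *Can memory be used to avoid the flat part of the link?*

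Under rotting it can, for a simple reason. Repeating an action shrinks its feature, so the response moves away from saturation while still carrying information about that action.

Under rising, every window enlarges the features, and the learner does not know which windows saturate least. This gives our second question: *What power of $\kappa$ must be paid when memory amplifies the features?* We show that a mixed window built from a few actions, chosen in advance, reaches a moderate score. Small changes to that window then reveal every score approximately.

Our contributions are as follows.

- For rotting memory and every self-concordant link, we replace $\kappa$ by the inverse slope on a shorter interval (Theorem 1). With long memory, the bound has no dependence on $\kappa$.
- For rising memory and logistic rewards, we lower the exponent of $\kappa$ from $1$ to less than $1/2$, for every $\gamma>0$ and all large $m$ (Theorem 2).
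- We prove lower bounds for every $m\ge1$ and every $\gamma$ (Theorem 3). They match the upper exponents asymptotically for $-1/2\le\gamma<0$ and for $\gamma\ge1$.

The upper bounds hold for arbitrary action sets and need no coverage assumption. The table gives the exponent of $\kappa$ for logistic rewards, with $o(1)$ referring to $m\to\infty$.

| Memory | Earlier upper bounds | Our upper bound | Our lower bound |
|---|---|---|---|
| $\gamma<-1/2$ | $1$ | $\lambda\le(m+1)^{-1/2}$ | $\lambda/6$ |
| $-1/2\le\gamma<0$ | $1$ | $(m+1)^\gamma$ | $(1-o(1))(m+1)^\gamma$ |
| $0<\gamma<1$ | $1$ | $\bar\alpha_\gamma+o(1)$, with $\bar\alpha_\gamma<1/2$ | $3\sqrt3/16$ |
| $\gamma\ge1$ | $1$ | $\alpha_\gamma+o(1)$ | $\alpha_\gamma$ |

## 2 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|x\|_H^2=x^\top Hx$. The symbol $\lesssim$ hides universal constants. The symbol $\widetilde O$ hides logarithms and polynomial factors in $|\gamma|$ and in the constants $C_\theta,g,\nu,U$ defined below.

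### 2.1 Generalized Linear Bandits with Memory

In round $t\le T$ the learner plays $x_t\in\mathcal X\subset\mathbb R^d$. The *feature* and the *score* of the round are
$$b_t=\Big(I+\sum_{s=1}^m x_{t-s}x_{t-s}^\top\Big)^\gamma x_t,\qquad z_t=b_t^\top\theta^*,$$
where $x_s=0$ for $s\le0$. The previous $m$ actions form the *window*.

Given the past, the reward $y_t$ has density $\exp((yz_t-\psi(z_t))/g)$ with respect to a base measure. Its mean is $\mu(z_t)$, where $\mu=\dot\psi$, and its variance is $g\dot\mu(z_t)$. Only $\theta^*$ is unknown. The regret is
$$\mathrm{Reg}_T=\mathrm{OPT}(T)-\mathbb E\sum_{t\le T}y_t,$$
where $\mathrm{OPT}(T)$ is the largest total mean reward of a sequence in $\mathcal X^T$. We keep the assumptions of Ann et al. (2026).

**Assumption 1 (Boundedness).** The set $\mathcal X$ is a closed subset of the unit ball, and $\theta^*\in\Theta=\{\theta:\|\theta\|\le C_\theta\}$.

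Put $R=(m+1)^{\max\{\gamma,0\}}$ and $S=RC_\theta$. Then $\|b_t\|\le R$ and $|z_t|\le S$.

**Assumption 2 (Link).** On $[-S,S]$ we have $0<\dot\mu\le U$ and $|\ddot\mu|\le\nu\dot\mu$, where $\nu>0$.

It follows that $\dot\mu(z')\le e^{\nu|z'-z|}\dot\mu(z)$. Define
$$\kappa=\max_{|z|\le S}\frac1{\dot\mu(z)},\quad \Delta=\mu(S)-\mu(-S),\quad \rho=1+2\nu S,\quad \iota=\log\big(26T^2(1+US^2/g)\big).$$
This $\kappa$ is that of Liu and Jia (2026). It equals that of Ann et al. (2026) whenever $\mathcal X$ contains a unit vector. For logistic rewards, $g=\nu=1$, $\dot\mu(z)\ge e^{-|z|}/4$ and $e^S\le\kappa\le4e^S$.

### 2.2 Probing a Feature

Let $\mathcal B$ be the compact set of features obtainable from $m+1$ actions of $\mathcal X$. Any $b\in\mathcal B$ can be observed by playing those actions in order. We call this a *probe* of $b$.

A *probe family* is a nonempty compact set $\mathcal P\subset\mathcal B$. By Lemma 7, it has a list $b^{(1)},b^{(2)},\dots$ of at most $2d^2$ members such that
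$$d\,(b^\top u)^2\le\sum_j (b^{(j)\top}u)^2\qquad\text{for all }b\in\mathcal P,\ u\in\mathbb R^d.\tag{1}$$
Given $F$ families, a *sweep* probes every entry of every list once. It takes at most $2(m+1)Fd^2$ rounds.

## 3 Main Results

### 3.1 Algorithm

Let $L_t(\theta)=\sum_{s<t}\big(\psi(b_s^\top\theta)-y_sb_s^\top\theta\big)$ and $\beta=5gd\iota$. Define the nested confidence sets and upper confidence bounds
$$\mathcal C_t=\big\{\theta\in\Theta: L_s(\theta)\le\min_\Theta L_s+\beta\text{ for all }s\le t\big\},\qquad \mathrm{UCB}_t(b)=\max_{\theta\in\mathcal C_t}\mu(b^\top\theta).$$

**Algorithm 1 (Probe, then plan).** The inputs are probe families $\mathcal P_1,\dots,\mathcal P_F$ and a width $\omega$.

1. *Warm-up.* Perform sweeps. After each sweep, go to step 2 if $b^\top(\theta-\theta')\le\omega$ for all $b\in\mathcal B$ and all $\theta,\theta'$ in the current confidence set.
2. *Plan.* At the current round $\tau$, choose a continuation $x_\tau,\dots,x_T$ that maximizes $\sum_{t=\tau}^T\mathrm{UCB}_\tau(b_t)$.
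3. *Follow.* Play this plan through the first round $t$ with
$$\sum_{s=\tau}^t\big(\mathrm{UCB}_\tau(b_s)-\mathrm{UCB}_s(b_s)\big)\ge(m+1)\Delta,$$
and then return to step 2.

If a confidence set becomes empty, play arbitrarily. As in the earlier work, we assume exact optimization oracles.

The warm-up is short if some families have large slope and determine all scores. The learner need not know which families these are.

**Definition 1.** A subcollection of the families is a *$(k,\eta)$-certificate* if:

- (i) $\dot\mu(b^\top\theta^*)\ge1/k$ for every $b$ in these families;
- (ii) whenever $\|u\|\le2C_\theta$ and $|b^\top u|\le\eta$ on these families, we have $|b^\top u|\le\omega/2$ on $\mathcal B$.

Let $\Delta^*=\max_{b\in\mathcal B}\mu(b^\top\theta^*)-\min_{b\in\mathcal B}\mu(b^\top\theta^*)$.

**Proposition 1.** With probability at least $1-1/T$, both statements below hold.

(a) If a $(k,\eta)$-certificate exists, the warm-up makes at most $\lceil110g\rho^2\iota k/\eta^2\rceil$ sweeps.

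(b) If the warm-up makes at most $n$ sweeps, the total mean reward of any action sequence exceeds that of the algorithm by at most a universal constant times
$$d\iota\sqrt{gUT}+(m+1)\Delta d\iota+g\nu\rho^2e^{\nu\omega}d^2\iota^2+(m+1)Fd^2n\Delta^*.$$

The proposition also holds for shorter horizons, and when the two sequences start from arbitrary windows of vectors in the unit ball.

### 3.2 Regret Bound for Rotting Memory

For $\gamma<0$ define
$$\lambda=\max_{0\le r\le1}r(1+mr^2)^\gamma,\qquad \kappa_\lambda=\max_{|z|\le\lambda C_\theta}\frac1{\dot\mu(z)}.$$
If $\gamma\ge-1/2$, the maximum is at $r=1$ and $\lambda=(m+1)^\gamma$. Otherwise $\lambda\le(m+1)^{-1/2}$.

**Theorem 1.** Let $\gamma<0$ and suppose that Assumptions 1 and 2 hold. Run Algorithm 1 with $\omega=1/\nu$ and the single family $\{(1+m\|x\|^2)^\gamma x:x\in\mathcal X\}$. Then
$$\mathrm{Reg}_T=\widetilde O\big(d\sqrt T+(m+1)^{2+2|\gamma|}\,\kappa_\lambda\,d^2\big).$$

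**Discussion of Theorem 1.** For logistic rewards, $\kappa_\lambda\le4\kappa^\lambda$. For each fixed $m\ge1$ and $\gamma<0$, the gain over $\kappa d^2$ is therefore exponential in $C_\theta$.

If $m+1\ge(\nu C_\theta)^{\max\{2,1/|\gamma|\}}$, then $\kappa_\lambda\le e/\dot\mu(0)$ for every link. The bound is then polynomial in $m$, $d$ and $C_\theta$, and $\kappa$ does not appear.

When $\kappa$ is small compared with the power of $m$, the bound of Liu and Jia (2026) is better. Both bounds are known in advance, so the learner can run whichever algorithm has the smaller one.

### 3.3 Regret Bound for Rising Memory

For $\gamma>0$ define
$$\alpha_\gamma=\max_{0\le a\le1}a^{2\gamma+1}\sqrt{1-a^2}=\sqrt{\frac{(2\gamma+1)^{2\gamma+1}}{(2\gamma+2)^{2\gamma+2}}},\qquad 
\bar\alpha_\gamma=\begin{cases}\alpha_\gamma,&\gamma\ge1,\\ \frac15\big(\alpha_\gamma+\sqrt{5-4\alpha_\gamma^2}\big),&\gamma<1.\end{cases}$$
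Both numbers are less than $1/2$.

**Theorem 2.** For every $\gamma>0$ and $\varepsilon>0$ there is $m_0(\gamma,\varepsilon)$ with the following property. Let the rewards be logistic, $m\ge m_0$ and $C_\theta\ge1$. For all $d$, $T$ and $\mathcal X$, Algorithm 1 with suitable inputs and at most one restart satisfies
$$\mathrm{Reg}_T\lesssim d\iota\sqrt T+\kappa^{\bar\alpha_\gamma+\varepsilon}d^2\iota^2.$$

**Discussion of Theorem 2.** We have $\alpha_1\approx0.325$, $\alpha_2\approx0.259$ and $\alpha_\gamma\sim(2e\gamma)^{-1/2}$ for large $\gamma$. No separate memory term appears, because every power of $m$ is $\kappa^{o(1)}$ here. The leading term has no polynomial dependence on $R$ or $C_\theta$. The threshold $m_0$ comes from a compactness argument and is not explicit, but it is independent of $d$ and $\mathcal X$.

### 3.4 Lower Bound

For $\gamma<0$, let $r$ attain the maximum defining $\lambda$, and put $\lambda_0=(1+mr^2)^\gamma$. Define
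$$\Lambda=S\cdot\begin{cases}\lambda/(1+5\sqrt{\lambda_0}),&\gamma<0,\\ 1/2,&\gamma=0,\\ \alpha_{\max\{\gamma,1\}},&\gamma>0.\end{cases}$$

**Theorem 3.** Let the rewards be logistic, $m\ge1$ and $C_\theta\ge1$. Suppose that
$$T\le\frac{e^{\Lambda-1}}{4(m+1)},\qquad d\ge1+16S^2(m+1)^2(1+|\gamma|m)^2(m+2S).$$
There is a finite action set on which every algorithm, for some $\theta^*\in\Theta$, has
$$\mathrm{Reg}_T\ge\frac T{4(m+1)}-m-2.$$

**Discussion of Theorem 3.** Fix $m$ and $\gamma$, let $C_\theta\to\infty$, and take the largest permitted $T$. The regret is then of order $e^\Lambda$, in a dimension polynomial in $C_\theta$. Hence no bound of the form $\mathrm{poly}(d,m,C_\theta,\log T)(\sqrt T+\kappa^\alpha)$ can hold with $\alpha<\Lambda/S$. This gives the last column of the table.

At $\gamma=0$ the exponent is at least $1/2$. So long memory of either sign gives a strictly smaller exponent than is possible without memory.

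### 3.5 Regret Analysis

Both upper bounds come from exhibiting a certificate. Under rotting, the repeated actions form one directly. Under rising, there are two steps.

**Anchors.** Let $c$ be the point of $\mathrm{conv}\,\mathcal X$ nearest the origin, and let $a=\|c\|$. A mixture of actions with mean $c$ has $c$ as an eigenvector of its second moment, with eigenvalue $a^2$. A window with this composition amplifies $c$ by about $Ra^{2\gamma}$ rather than $R$. For $\gamma\ge1$ and $a^2>1/2$, the circular cone containing $\mathcal X$ also contains all features, in the limit of large $m$. These facts produce the constant $\alpha_\gamma$ (Lemma 3).

**Propagation.** In the same limit, a score is an analytic function of the proportions of the actions in the window. Scores near one window therefore determine the scores at all windows (Lemma 5).

## 4 Conclusion

The curvature cost in generalized linear bandits with memory depends on the memory, and it can be far below $\kappa d^2$. For logistic rewards we determined its exponent asymptotically when $-1/2\le\gamma<0$ or $\gamma\ge1$.

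For $\gamma<-1/2$ and $0<\gamma<1$, our upper and lower exponents differ by a constant factor. We do not claim that the polynomial factors in $m$ and $d$ are optimal. It also remains to make $m_0$ explicit and to treat rising memory for other links.

## A Related Work

**Bandits with memory.** Clerici et al. (2024) and Ann et al. (2026) plan in blocks of fixed length. Liu and Jia (2026) plan optimistically over a long horizon, replan rarely, and pay $O(m\Delta)$ for each new plan. Steps 2 and 3 of Algorithm 1 follow their approach with a different replanning rule. The two information matrices in Lemma 2 also follow their work. Their results cover arbitrary bounded memory maps, whereas ours use the form of the matrix.

**Curvature.** Faury et al. (2020) moved $\kappa$ into an additive term, and Abeille et al. (2021) showed that this term depends on the action set. Warm-ups based on optimal design appear in Jun et al. (2021) and Mason et al. (2022). Our confidence sets are of the type studied by Lee et al. (2024). Hiding one good action among many nearly orthogonal ones is the idea behind the lower bounds of Dong et al. (2019) and Jun et al. (2021). The new ingredients here are the choice of probes and the analysis of which scores a window can reach.

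## B Proof of Proposition 1

We work on the event of Lemma 1.

(a) After $n$ sweeps, take $\theta\in\mathcal C_t$ and put $u=\theta-\theta^*$. Let $b$ belong to a family of the certificate. By (1), condition (i) and (3),
$$\frac{nd}k(b^\top u)^2\le22\rho^2\beta=110g\rho^2d\iota.$$
For the stated $n$, this gives $|b^\top u|\le\eta$. By (ii) and the triangle inequality, the stopping test passes.

(b) Fix a comparator sequence, with mean rewards $\mu_t^\circ$. After round $m$, both sequences have their features in $\mathcal B$. So the warm-up costs at most $m\Delta+2(m+1)Fd^2n\Delta^*$.

Call the rounds of one plan an *episode*, and let $K$ be the number of episodes. Consider an episode $\mathcal I$ that starts at $\tau$. Modify its plan by substituting the comparator's actions on $\mathcal I$. On $\mathcal I$, the new features agree with the comparator's in all but $m$ rounds. After $\mathcal I$, they agree with those of the original plan in all but $m$ rounds. The original plan was optimal and $\theta^*\in\mathcal C_\tau$, so
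$$\sum_{t\in\mathcal I}\mu_t^\circ\le\sum_{t\in\mathcal I}\mathrm{UCB}_\tau(b_t)+2m\Delta.$$

Put $B=(m+1)\Delta$. The sum in step 3 never exceeds $2B$. The cost of all episodes is therefore at most
$$\sum_t\big(\mathrm{UCB}_t(b_t)-\mu(z_t)\big)+4KB.$$
Lemma 2, applied to single rounds, bounds the first sum by $E+3d\iota\Delta$.

In each episode except the last, $\sum_{t\in\mathcal I}(\mathrm{UCB}_\tau(b_t)-\mu(z_t))\ge B$. Lemma 2, applied to the episodes, gives $(K-1-3d\iota)B\le E$. The total cost of the episodes is thus $\lesssim E+Bd\iota$. ∎

### B.1 Technical Lemmas for Proposition 1

**Lemma 1.** With probability at least $1-1/T$, the following holds for all $t\le T+1$. We have $\theta^*\in\mathcal C_t$, and every $u\in\mathcal C_t-\theta^*$ satisfies
$$\sum_{s<t}\dot\mu(z_s)\min\{(b_s^\top u)^2,\nu^{-2}\}\le22\beta,\tag{2}$$
$$\sum_{s<t}\dot\mu(z_s)(b_s^\top u)^2\le22\rho^2\beta.\tag{3}$$

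*Proof.* Let $D(z,z')=\psi(z)+\psi(z')-2\psi(\frac{z+z'}2)\ge0$, and put
$$Z_t(\theta)=\sum_{s<t}D(z_s,b_s^\top\theta)-L_t(\theta)+L_t(\theta^*).$$
By the form of the reward density, $\exp(Z_t(\theta)/(2g))$ is a martingale of mean one for each $\theta$.

The function $Z_t$ is Lipschitz with constant $R\sum_{s\le T}(|y_s-\mu(z_s)|+\Delta)$. By Markov's inequality, this constant is at most $\ell=2RT^2(\sqrt{gU}+\Delta)$ with probability at least $1-1/(2T)$.

Since $\Delta\le2US$, the ball $\Theta$ has a $(g/\ell)$-net of size at most $(1+2C_\theta\ell/g)^d\le e^{d\iota}$. By Ville's inequality, $Z_t\le4gd\iota$ on the net for all $t$, except with probability $e^{-d\iota}\le1/(2T)$. Hence $Z_t\le\beta$ on all of $\Theta$. This implies that $\theta^*\in\mathcal C_t$, and that $\sum_{s<t}D(z_s,b_s^\top\theta)\le2\beta$ for $\theta\in\mathcal C_t$.

The quantity $D(z,z')$ increases as $z'$ moves away from $z$. For $|z'-z|\le1/\nu$, it is at least $\dot\mu(z)(z'-z)^2/(4e)$. This proves (2). Since $|b_s^\top u|\le2S\le\rho/\nu$, (3) follows. ∎

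**Lemma 2.** Partition the rounds after the warm-up into intervals, and let $\tau(t)$ be the first round of the interval containing $t$. Put $w_t=\mathrm{UCB}_{\tau(t)}(b_t)-\mu(z_t)$. On the event of Lemma 1, one can discard at most $3d\iota$ intervals so that the remaining $w_t$ sum to at most
$$E=e\sqrt{46\beta d\iota UT}+46\nu\rho^2e^{\nu\omega}\beta d\iota.$$

*Proof.* All sums run over rounds after the warm-up. Define
$$H_t=gC_\theta^{-2}I+\sum_{s<t}\dot\mu(z_s)b_sb_s^\top,\qquad \bar r_t=\rho\sqrt{23\beta}\,\|b_t\|_{H_{\tau(t)}^{-1}}.$$
By (3), $|b_t^\top u|\le\bar r_t$ for all $u\in\mathcal C_{\tau(t)}-\theta^*$. Call round $t$ *narrow* if $\bar r_t\le1/\nu$. Define $G_t$ like $H_t$, using narrow rounds only. Since the confidence sets are nested, (2) gives $\|u\|_{G_t}^2\le23\beta$ for $u\in\mathcal C_t-\theta^*$.

We now use the determinant argument of Abbasi-Yadkori et al. (2011). Each of $\log\det H_t$ and $\log\det G_t$ increases by at most $d\iota$ in total. Discard the intervals over which either determinant more than doubles. There are at most $3d\iota$ of them.

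On a remaining interval starting at $\tau$, let $p=\sum_t\dot\mu(z_t)\|b_t\|^2_{H_\tau^{-1}}$. Then $1+p$ is at most the determinant ratio over the interval. Hence $p\le1$ and $p\le2\log(1+p)$. The same holds for $G$.

Write $\mathrm{UCB}_{\tau(t)}(b_t)=\mu(z_t+r_t)$, so that $0\le r_t\le\min\{\bar r_t,\omega\}$. Summing over the remaining intervals gives
$$\sum_t\dot\mu(z_t)\bar r_t^2\le46\rho^2\beta d\iota,\qquad \sum_{t\text{ narrow}}\dot\mu(z_t)r_t^2\le46\beta d\iota.$$
A narrow round has $w_t\le e\dot\mu(z_t)r_t$, and Cauchy–Schwarz gives the first term of $E$. Any other round has $w_t\le\dot\mu(z_t)e^{\nu\omega}/\nu\le\nu e^{\nu\omega}\dot\mu(z_t)\bar r_t^2$, which gives the second. ∎

## C Proof of Theorem 1

Playing $x$ for $m+1$ rounds produces the feature $(1+m\|x\|^2)^\gamma x$, whose norm is at most $\lambda$. So condition (i) holds with $k=\kappa_\lambda$.

For (ii), let $M=I+\sum_{s=1}^mx_sx_s^\top$. For $v\ge0$ we have $0\le1-(1+v)^\gamma\le\min\{1,|\gamma|v\}$. Hence $(I-M^\gamma)^2\preceq|\gamma|(M-I)$. For any $u$, and any $x$ in the unit ball, this gives
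$$|u^\top M^\gamma x|\le|u^\top x|+\|(I-M^\gamma)u\|\le|u^\top x|+\sqrt{|\gamma|m}\,\max_s|u^\top x_s|.\tag{4}$$
If $|b^\top u|\le\eta$ on the family, then $|x^\top u|\le(m+1)^{|\gamma|}\eta$ on $\mathcal X$. By (4), condition (ii) holds with
$$\eta=\frac{(m+1)^\gamma}{2\nu(1+\sqrt{|\gamma|m})}.$$
The failure event of Proposition 1 contributes at most $\Delta$. Therefore
$$\mathrm{Reg}_T\lesssim d\iota\sqrt{gUT}+\Big[(m+1)\Delta+g\nu\rho^2+g\nu^2\rho^2\Delta(1+|\gamma|)(m+1)^{2+2|\gamma|}\kappa_\lambda\Big]d^2\iota^2.$$
Since $S=C_\theta$, $\Delta\le2UC_\theta$ and $U\kappa_\lambda\ge1$, the theorem follows. ∎

## D Proof of Theorem 2

For a finitely supported distribution $\pi$, let $\Sigma_\pi=\mathbb E_\pi xx^\top$. For a compact subset $\mathcal Y$ of the unit ball, define the compact set of *limit features*
$$\mathcal L(\mathcal Y)=\{\Sigma_\pi^\gamma x:\ \pi\text{ is supported on }\mathcal Y,\ x\in\mathcal Y\}.$$
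We use two facts.

**(F1)** On $\{0\preceq\Sigma\preceq I\}$, the map $\Sigma\mapsto\Sigma^\gamma$ is uniformly continuous in operator norm, with a modulus independent of $d$. To see this, approximate $v^\gamma$ on $[0,1]$ by polynomials. A window with empirical second moment $\Sigma$ gives $b/R=\big(\frac{I+m\Sigma}{m+1}\big)^\gamma x$. So $\|b/R-\Sigma^\gamma x\|\to0$ uniformly as $m\to\infty$.

**(F2)** Let $x_0\in\mathcal Y$, and suppose that $q^\top\vartheta\ne0$ for all $q\in\mathcal L(\mathcal Y)$. Then $\vartheta^\top\Sigma_\pi^\gamma x$ has the sign of $(x^\top x_0)(x_0^\top\vartheta)$. Indeed, the sign cannot change as $\pi$ moves continuously to the point mass at $x_0$.

We prove the bound with $5\varepsilon$ in place of $\varepsilon$. Throughout, $m$ is large in terms of $\gamma$ and $\varepsilon$. Note that $S\ge(m+1)^\gamma$.

**Inputs.** Take $\mathcal Z=\{v_1,\dots,v_N\}$ from Lemma 3, repeating elements if necessary. For each $i\le N$ and each vector $\mathbf n=(n_0,\dots,n_N)$ of nonnegative integers with sum $m$, let
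$$\mathcal P_{i,\mathbf n}=\Big\{\Big(I+n_0ww^\top+\sum_{j=1}^Nn_jv_jv_j^\top\Big)^\gamma v_i:\ w\in\mathcal X\Big\}.$$
Add the family $\mathcal P_0=\{b\in\mathcal B:\|b\|\le\varepsilon R\}$ if it is nonempty. Then $F\le1+N(m+1)^N$. Set $\omega=4\varepsilon S$.

**The certificate.** Let $\vartheta^*=\theta^*/C_\theta$ and $s=\min_{q\in\mathcal L(\mathcal X)}|q^\top\vartheta^*|$. Lemma 3 gives $q\in\mathcal L(\mathcal Z)$ with $|q^\top\vartheta^*|\le s+\bar\alpha_\gamma+\varepsilon$.

Take the families that Lemma 5 associates with $q$. Their scores have modulus at most $(s+\bar\alpha_\gamma+2\varepsilon)S$. Apply Lemma 5 to $u/(2C_\theta)$, and note that $2\eta_0S\ge1$ for large $m$. It follows that these families form a $(k,1)$-certificate with
$$k=4e^{(s+\bar\alpha_\gamma+2\varepsilon)S}.\tag{5}$$

**The restart.** Run Algorithm 1, allowing at most
$$n_{\max}=\big\lceil440\rho^2\iota\, e^{(\bar\alpha_\gamma+4\varepsilon)S}\big\rceil$$
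sweeps. If the warm-up stops in time, Proposition 1(b) applies with $n\Delta^*\le n_{\max}$.

Otherwise, on the event of Proposition 1, (5) implies $s>2\varepsilon$. Fix $x_0\in\mathcal X$. By (F1) and (F2), every $b\in\mathcal B$ has $|b^\top\theta^*|\ge\varepsilon S$. Its score has the sign of $\sigma\,x^\top x_0$, where $x$ is the action played and $\sigma=\operatorname{sign}(x_0^\top\theta^*)$. We may assume that $e^{\varepsilon S}\ge m+2\ge3$.

Play $x_0$ for $m$ rounds, and then for $1+\lceil8\log T\rceil$ more. The latter rewards are independent, with a common mean outside $(1/4,3/4)$. By Hoeffding's inequality, their majority identifies $\sigma$ with probability at least $1-1/T$.

Let $\mathcal X'=\{x\in\mathcal X:\sigma x^\top x_0\ge0\}$, or $\mathcal X'=\mathcal X$ if this set is empty. Restart Algorithm 1 on $\mathcal X'$ with fresh data, inputs constructed as above, and no limit on the sweeps.

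Some optimal sequence stays in $\mathcal X'$ after round $m$. Indeed, replacing an action outside $\mathcal X'$ by one inside gains at least $1-2e^{-\varepsilon S}$ in that round. It loses at most $e^{-\varepsilon S}$ in each of the next $m$ rounds, because their signs do not change.

Let $s'\ge s$ be the analogue of $s$ for $\mathcal X'$. All scores on $\mathcal X'$ have the same sign and modulus at least $(s'-\varepsilon)S$. So the second run has $\Delta^*\le e^{-(s'-\varepsilon)S}$. This cancels the factor $e^{s'S}$ in (5), and again $n\Delta^*\lesssim n_{\max}$.

**The total.** Each round before the restart costs at most $1$, and the failure events together contribute at most $3$. In both cases,
$$\mathrm{Reg}_T\lesssim d\iota\sqrt T+(m+1)F\rho^2e^{(\bar\alpha_\gamma+4\varepsilon)S}d^2\iota^2.$$
The factor $(m+1)F\rho^2$ is bounded by a polynomial in $S$ depending only on $\gamma$ and $\varepsilon$. For large $m$ it is at most $e^{\varepsilon S}$. Finally, $e^S\le\kappa$. ∎

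### D.1 Technical Lemmas for Theorem 2

**Lemma 3 (Anchors).** For $\gamma,\varepsilon>0$ there is $N(\gamma,\varepsilon)$ such that every action set $\mathcal X$ has a subset $\mathcal Z$ of size at most $N$ with
$$\min_{q\in\mathcal L(\mathcal Z)}|q^\top\vartheta|\le\min_{q\in\mathcal L(\mathcal X)}|q^\top\vartheta|+\bar\alpha_\gamma+\varepsilon\qquad\text{for all }\|\vartheta\|\le1.$$

*Proof.* Negating an action changes neither side. So we may fix $x_0\in\mathcal X$ and replace $\mathcal X$ by $\{x\in\mathcal X\cup(-\mathcal X):x^\top x_0\ge0\}$. Put $x_0$ in $\mathcal Z$, and let $\delta=\varepsilon/4$.

*Step 1: the set $\mathcal Z$.* Every $\pi$ has an empirical version $\hat\pi$, on a number of points depending only on $\gamma$ and $\delta$, with
$$\|\Sigma_{\hat\pi}^\gamma-\Sigma_\pi^\gamma\|+\|\mathbb E_{\hat\pi}x-\mathbb E_\pi x\|\le\delta.$$
This is Maurey's sampling argument. With $n$ independent samples, the expected squared errors of the mean and of the second moment (in Frobenius norm) are at most $1/n$. Then apply (F1).

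Let $c=\mathbb E_\pi x$ be the point of $\mathrm{conv}\,\mathcal X$ nearest the origin, and let $a=\|c\|$. Then $c^\top x\ge a^2$ on $\mathcal X$, with equality on the support of $\pi$. Hence $\Sigma_\pi c=a^2c$ and $\mathbb E_\pi\Sigma_\pi^\gamma x=a^{2\gamma}c$. Add the support of $\hat\pi$ to $\mathcal Z$.

Next we use an energy increment, as in Lovász and Szegedy (2007). Let $V_0=\mathrm{span}(c)$. For $0\le j<\lceil\delta^{-2}\rceil$, do the following.

1. Take a minimal $\delta$-net of the unit ball of $V_j$.
2. For each net point $p$, choose a maximizer of $q^\top p$ over $q\in\mathcal L(\mathcal X)$.
3. Let $V_{j+1}$ be spanned by $V_j$ and these maximizers.
4. Using the sampling argument, add actions to $\mathcal Z$ so that each maximizer is within $\delta$ of $\mathcal L(\mathcal Z)$.

The size of $\mathcal Z$ is bounded in terms of $\gamma$ and $\delta$.

*Step 2: a reduction.* Fix $\vartheta$. If $q^\top\vartheta=0$ for some $q\in\mathcal L(\mathcal Z)$, we are done. Otherwise, by (F2), these numbers share one sign. Replacing $\vartheta$ by $-\vartheta$ if needed, assume that they are negative. Put
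$$h=\min_{q\in\mathcal L(\mathcal Z)}|q^\top\vartheta|-4\delta.$$
Averaging over $\hat\pi$ gives $a^{2\gamma}c^\top\vartheta\le-h$.

Let $P_j$ be the orthogonal projection onto $V_j$. Some $j$ has $\|P_{j+1}\vartheta-P_j\vartheta\|\le\delta$. Put $P=P_j$, and let $q'\in V_{j+1}$ be the maximizer for a net point within $\delta$ of $P\vartheta$. For all $q\in\mathcal L(\mathcal X)$,
$$q^\top P\vartheta\le q'^\top P\vartheta+2\delta\le q'^\top\vartheta+3\delta\le-h.$$

Let $q^*=\Sigma^\gamma x$ maximize $q^\top\vartheta$ over $\mathcal L(\mathcal X)$, and put $z=\max\{0,-q^{*\top}\vartheta\}$. Then $z\le\min_{q\in\mathcal L(\mathcal X)}|q^\top\vartheta|$. So it suffices to prove $h-z\le\bar\alpha_\gamma$, and we may assume $h>z$.

Replace $\vartheta$ by $\vartheta-(z/h)P\vartheta$, and $h$ by $h-z$. Since $Pc=c$, the new pair satisfies $\|\vartheta\|\le1$, $h>0$ and
$$a^{2\gamma}c^\top\vartheta\le-h,\qquad q^{*\top}P\vartheta\le-h,\qquad q^{*\top}\vartheta\ge0.\tag{6}$$
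It remains to deduce $h\le\bar\alpha_\gamma$ from (6).

*Step 3: the constant.* By (6), $a>0$ and $q^*\ne0$. Put
$$\mathbf e=c/a,\quad a'=\sqrt{1-a^2},\quad t=-\mathbf e^\top\vartheta>0,\quad t'=\sqrt{1-t^2},\quad \zeta=\vartheta-P\vartheta.$$
Then $\zeta\perp\mathbf e$, $\|\zeta\|\le t'$, and
$$h\le a^{2\gamma+1}t,\qquad h\le q^{*\top}\zeta.$$
Every action has component at least $a$ along $\mathbf e$, and its orthogonal component has norm at most $a'$.

*Case $\gamma\ge1$ and $a^2>1/2$.* Lemma 4 gives $\mathbf e^\top q^*\ge a\|q^*\|$. So $0\le q^{*\top}\vartheta\le\|q^*\|(-at+a't')$. This forces $t\le a'$, and $h\le a^{2\gamma+1}a'\le\alpha_\gamma$.

*Case $\gamma\ge1$ and $a^2\le1/2$.* Here $h\le\|\Sigma^\gamma\zeta\|\le\|\Sigma^{1/2}\zeta\|\le a't'$. Put $n=2\gamma+1\ge3$. From $t^2+t'^2=1$ we get
$$h^{-2}\ge a^{-2n}+(1-a^2)^{-1}\ge2^n+2\ge(n+1)(1+1/n)^n=\alpha_\gamma^{-2}.$$
The second inequality holds because its left side decreases for $a^2\in(0,1/2]$. For the third, use $(1+1/n)^n\le5/2$ when $3\le n\le4$, and $(1+1/n)^n\le3$ when $n\ge4$.

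*Case $\gamma<1$.* The vector $\zeta-P\vartheta$ has norm at most $1$, so $2h\le q^{*\top}(\zeta-P\vartheta)\le\|q^*\|$. Since $0\preceq\Sigma^\gamma\preceq I$,
$$\|x-q^*\|^2\le\|x\|^2-\|q^*\|^2\le1-4h^2.$$
Hence $-\sqrt{1-4h^2}\le x^\top\vartheta\le-at+a't'$. Also $\min\{at,a't'\}\le aa'$. Therefore $at\le aa'+\sqrt{1-4h^2}$, and $h\le\alpha_\gamma+\sqrt{1-4h^2}$. Solving for $h$ gives $h\le\bar\alpha_\gamma$. ∎

**Lemma 4 (Invariant cone).** Let $\mathbf e$ be a unit vector, $1/\sqrt2<a\le1$, and $\mathcal K=\{y:\mathbf e^\top y\ge a\|y\|\}$. If $\pi$ is supported on $\mathcal K$ and $\gamma\ge1$, then $\Sigma_\pi^\gamma$ maps $\mathcal K$ into $\mathcal K$.

*Proof.* Assume $\Sigma=\Sigma_\pi\ne0$, and let $J=\mathbf e\mathbf e^\top-a^2I$. Let $\sigma_i$ be the eigenvalues of $\Sigma$, and let $w_i$ be the squared coordinates of $\mathbf e$ in a corresponding eigenbasis. Then
$$\operatorname{tr}(J\Sigma)=\sum_i\sigma_i(w_i-a^2)\ge0.$$
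Since $a^2>1/2$, exactly one index $j$ has $w_j\ge a^2$. For $i\ne j$, we have $a^2-w_i\ge a^2-1+w_j>w_j-a^2$. The display then implies $\sigma_i\le\sigma_j$. Hence
$$\operatorname{tr}(J\Sigma^\gamma)\ge\sigma_j^{\gamma-1}\operatorname{tr}(J\Sigma)\ge0.$$

We now use a rank-one decomposition (cf. Sturm and Zhang, 2003). Let $f$ be the sum of an orthonormal eigenbasis of $\Sigma^{\gamma/2}J\Sigma^{\gamma/2}$, taken with independent uniform signs. Put $y=\Sigma^{\gamma/2}f$. Then $\mathbb Eyy^\top=\Sigma^\gamma$ and $y^\top Jy=\operatorname{tr}(J\Sigma^\gamma)\ge0$. After negating $y$ where necessary, $y\in\mathcal K$.

Any two vectors of $\mathcal K$ have nonnegative inner product. So $\Sigma^\gamma x=\mathbb E[(y^\top x)y]\in\mathcal K$ for every $x\in\mathcal K$. ∎

**Lemma 5 (Propagation).** Given $\gamma,\varepsilon,N$, there is $\eta_0>0$ such that the following holds for all large $m$, uniformly in $d$, $\mathcal X$ and $\mathcal Z$. For $q\in\mathcal L(\mathcal Z)$, consider $\mathcal P_0$ together with all $\mathcal P_{i,\mathbf n}$ contained in the ball of radius $\varepsilon R$ around $Rq$. If $\|u\|\le1$ and $|b^\top u|\le\eta_0R$ on these families, then $|b^\top u|\le\varepsilon R$ on $\mathcal B$.

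*Proof.* By Jensen's inequality, $\|\Sigma_\pi^\gamma u\|^2\le(u^\top\Sigma_\pi u)^{\min\{2\gamma,1\}}$. In view of (F1), it therefore suffices to obtain $|w^\top u|\le\varepsilon'$ for all $w\in\mathcal X$, for any prescribed $\varepsilon'>0$.

Suppose that this fails along a sequence of instances with $m\to\infty$ and $\eta_0\to0$. Each instance has an action $w$ with $|w^\top u|>\varepsilon'$. Write $v_0=w$, and put $\Sigma_p=\sum_{j=0}^Np_jv_jv_j^\top$ for $p$ in the simplex. Then $q=\Sigma_{p^*}^\gamma v_i$ for some $i\ge1$ and some $p^*$ with $p^*_0=0$.

Features built from $v_0,\dots,v_N$ lie in the span of these vectors. Project $u$ onto this span, and embed the span isometrically in $\mathbb R^{N+1}$. Along a subsequence, $i$ is constant and $v_0,\dots,v_N,u,p^*$ converge. We keep the same names for the limits. In the limit, $w^\top u\ne0$.

On the interior of the simplex, $\Sigma_p$ is positive definite on the fixed span of the limit vectors. So each function $f_j(p)=u^\top\Sigma_p^\gamma v_j$ is real analytic there, and it is continuous on the closed simplex. If $f_j$ vanishes on a nonempty relatively open subset, it vanishes identically.

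Take $p$ close to $p^*$, and counts with $\mathbf n/m\to p$. Whichever action fills the $n_0$ free positions, the window's second moment is within $\|\mathbf n/m-p^*\|_1$ of $\Sigma_{p^*}$. By (F1), $\mathcal P_{i,\mathbf n}$ is eventually among the families considered. Passing to the limit gives $f_i(p)=0$. Thus $f_i\equiv0$.

At the vertex $p_0=1$, this reads $\|w\|^{2\gamma-2}(u^\top w)(w^\top v_i)=0$. Hence $w^\top v_i=0$.

It follows that $(v_iv_i^\top)^\gamma w=0$, so $\|\Sigma_p^\gamma w\|<\varepsilon$ for $p$ near the vertex $p_i=1$. For such $p$, playing $w$ after a window with proportions tending to $p$ eventually gives a feature in $\mathcal P_0$. Hence $f_0(p)=0$, and $f_0\equiv0$. At the vertex $p_0=1$ we get $\|w\|^{2\gamma}u^\top w=0$, a contradiction. ∎

## E Proof of Theorem 3

Put $K=2^mT^2$ and $\xi=1/\big(2S(m+1)(1+|\gamma|m)\big)$. Then $\log K\le m+2S$. By Lemma 8, there are unit vectors $v_1,\dots,v_K$, orthogonal to a unit vector $\mathbf e$, with $|v_i^\top v_j|\le\xi$ for $i\ne j$. We verify the hypotheses of Lemma 6. Below, $a,a'\ge0$ satisfy $a^2+a'^2=1$, and $M=I+\sum_sx_sx_s^\top$ is the matrix of a window.

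**Rotting case.** Let $s=\sqrt{\lambda_0}$, $a'=\lambda_0^{3/4}/2$ and $c_0=C_\theta/\sqrt{1+9s}$. Define
$$x_i^\pm=r(a\mathbf e\pm a'v_i),\qquad \mathcal X_i=\{x_i^+,x_i^-\},\qquad \theta_i=c_0(-\mathbf e+3\sqrt s\,v_i).$$
Every window satisfies $\lambda_0I\preceq M^\gamma\preceq I$. So for every action $x$,
$$\mathbf e^\top M^\gamma x\ge r\Big(\frac{1+\lambda_0}2a-\frac{1-\lambda_0}2\Big)\ge r(\lambda_0-a'^2)=\lambda(1-s/4).$$
If the window and $x$ avoid $\mathcal X_i$, then (4) gives $C_\theta|v_i^\top M^\gamma x|\le1$. Moreover, $(1-s/4)(1+5s)\ge\sqrt{1+9s}$ for $s\in[0,1]$. The score is therefore at most $1-\Lambda$, which is (a).

For (b), play $x_i^-$ for $m$ rounds and then play $x_i^+$. The feature is $x_i^+-\chi x_i^-$, where $\chi=(1-\lambda_0)(1-2a'^2)\in[0,1]$. Its score is
$$rc_0\big(3\sqrt s\,a'(1+\chi)-a(1-\chi)\big)\ge rc_0\big(\tfrac32\lambda_0-\lambda_0-2a'^2\big)\ge0.$$

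**Rising and stationary cases.** Define
$$x_i=a\mathbf e+a'v_i,\qquad \mathcal X_i=\{x_i\},\qquad \theta_i=C_\theta(-a'\mathbf e+av_i).$$
Repeating $x_i$ gives score $0$, which is (b).

For (a), consider a window and an action $x_j$ that avoid $x_i$. Suppose first that the vectors $v_l$ involved, including $v_i$, are orthonormal. Then the score is $-C_\theta a'\,\mathbf e^\top M^\gamma x_j$.

Let $x_j$ occur $n$ times in the window, and put $\delta=1+na'^2$. Then $(M-\delta I)v_j=naa'\mathbf e$. Since $\gamma\ge0$, we can write $v^\gamma-\delta^\gamma=\varphi(v)(v-\delta)$ with $\varphi\ge0$. This gives
$$\mathbf e^\top M^\gamma v_j=naa'\,\mathbf e^\top\varphi(M)\mathbf e\ge0.$$
The score is thus at most $-C_\theta aa'\,\mathbf e^\top M^\gamma\mathbf e$. Note that $\mathbf e^\top M\mathbf e\ge(m+1)a^2$. There are three cases.

- For $\gamma\ge1$, Jensen's inequality gives $\mathbf e^\top M^\gamma\mathbf e\ge Ra^{2\gamma}$.
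- For $0<\gamma<1$, the bound $M^\gamma\succeq RM/(m+1)$ gives $\mathbf e^\top M^\gamma\mathbf e\ge Ra^2$.
- For $\gamma=0$, we have $\mathbf e^\top M^\gamma\mathbf e=1$.

In each case, the best choice of $a$ makes the score at most $-\Lambda$.

In general, at most $m+2$ vectors $v_l$ are involved, so their Gram matrix is within $(m+1)\xi$ of the identity. By polar decomposition, they can be made orthonormal by moving each at most $(m+1)\xi$ within their span. This changes $M$ by at most $2m(m+1)\xi$ in Frobenius norm.

The function $v^\gamma$ is $\gamma R$-Lipschitz on $[1,m+1]$, and the same constant applies to symmetric matrices with spectrum in that interval, in Frobenius norm. The score therefore changes by at most $S(m+1)\xi(2+2\gamma m)=1$. This proves (a). ∎

**Lemma 6.** Let $T\le e^{\Lambda-1}/(4(m+1))$. Let $\mathcal X$ be a disjoint union of $K=2^mT^2$ sets $\mathcal X_i$, and let $\theta_1,\dots,\theta_K\in\Theta$. Suppose that under each $\theta_i$:

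- (a) every feature built from $m+1$ actions outside $\mathcal X_i$ has score at most $1-\Lambda$;
- (b) some feature in $\mathcal B$ has nonnegative score.

Then, for logistic rewards, every algorithm has regret at least $T/(4(m+1))-m-2$ under some $\theta_i$.

*Proof.* Draw $i$ uniformly, and condition on the algorithm's random seed. There are at most $2^m$ reward sequences that vanish after round $m$. Together they lead to at most $2^mT$ distinct actions. With probability at least $1-1/T$, none of these actions lies in $\mathcal X_i$.

In that case, (a) shows that a nonzero reward occurs after round $m$ with probability at most $Te^{1-\Lambda}$. The expected total reward is therefore at most
$$m+1+T^2e^{1-\Lambda}\le m+1+\frac T{4(m+1)}.$$
Probing the feature in (b) repeatedly shows that $\mathrm{OPT}(T)\ge\frac12\lfloor T/(m+1)\rfloor$. Subtracting gives the claim. ∎

## F Auxiliary Lemmas

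**Lemma 7** (Kiefer and Wolfowitz, 1960; Lattimore and Szepesvári, 2020, Theorem 21.1, applied in the span of $\mathcal P$). Every nonempty compact $\mathcal P\subset\mathbb R^d$ supports a distribution $\pi$ with at most $d(d+1)/2$ atoms such that $(b^\top u)^2\le d\,\mathbb E_{b'\sim\pi}(b'^\top u)^2$ for all $b\in\mathcal P$ and all $u$.

Listing each atom $b'$ exactly $\lceil d^2\pi(b')\rceil$ times gives (1).

**Lemma 8.** If $K\ge2$ and $n\ge4\xi^{-2}\log K$, then $\mathbb R^n$ contains $K$ unit vectors whose pairwise inner products have modulus at most $\xi$.

*Proof.* Draw the vectors independently and uniformly from $\{\pm n^{-1/2}\}^n$. By Hoeffding's inequality, the failure probability is at most $K(K-1)e^{-n\xi^2/2}<1$. ∎
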